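# The High-SNR Capacity of Two-Server Private Information Retrieval Over Gaussian MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correction [2] to the article [1] gives a Private Information Retrieval (PIR) scheme for the Additive White Gaussian Noise (AWGN) Multiple Access Channel (MAC). For two servers with unit gains and power $P$, its rate is $\frac12\log^+(\frac12+P)$. At high SNR, this is one bit below the capacity without privacy.

We determine how much of this bit can be recovered. For this channel, with one round of queries and any number $M\ge2$ of messages, the PIR capacity as $P\to\infty$ is

$$\frac12\log\left(\frac{K^{K/(K-1)}}{K-1}\,P\right)+o(1),\qquad K=2^M .$$

This settles a problem left open in [3], and it requires both a better scheme and a stronger converse. We also find the high-SNR capacity of two servers under i.i.d. Gaussian block fading, when the servers know the gains, the power is limited in each block, and a code may span many blocks. The fading formula also holds for fixed gains that are sufficiently close to each other.

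**Index Terms.** Private Information Retrieval, Multiple Access Channel, Linear Codes, Shaping, Converse Bounds.

## I. Improved Theorems

The rate in [2, Theorem 1] is compared there with the Multiple-Input Single-Output (MISO) capacity, which for two servers is $C^{MISO}_{SR}=\frac12\log(1+4P)$. Elimelech and Cohen [3] recently proved a converse below this benchmark. They showed that the gap tends to one bit when both $P$ and $M$ grow. For fixed $M$, they placed the high-SNR gap in the interval

$$\left[\,1-\tfrac12\log\left(1+\tfrac1M\right)-\tfrac1{2M}\log(1+M),\ \ \min\left\{1,\tfrac12\log M\right\}\right] \tag{1}$$

and left its value open. The right end comes from the schemes of [2] and [4]. We find the value, and neither end is tight.

There are two main ingredients. The first is in the answers. As in [2] and [6], the queries are binary vectors that differ in one position. However, each server now considers the answers to *all* $2^M$ possible queries, shapes them jointly, and subtracts their center from its own answer. The center depends only on the database, so both servers know it, and it cancels over the air.

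The second is in the converse. Following [3], we give the user a noisy copy of one answer. Subtracting it from the channel output leaves a noisy copy of the other answer, to which privacy applies again. This allows the induction over messages of Sun and Jafar [5] to run on the Gaussian MAC.

### A. Model

Logarithms are to base 2. Two non-colluding servers store the same $M\ge2$ independent messages $W_1^M$, each uniform on $\mathbb F_p^L$. A scheme uses $B$ blocks of length $n$. In block $t$, the user receives

$$\mathbf y_t=h_{1,t}\mathbf x_{1,t}+h_{2,t}\mathbf x_{2,t}+\mathbf z_t,\qquad \|\mathbf x_{j,t}\|^2\le nP,$$

where the noise is i.i.d. $\mathcal N(0,1)$. The gain pairs are i.i.d. across blocks, and their collection $\mathbf h$ is known to all parties. Without fading, all gains equal 1 and one may take $B=1$.

The user holds $\Omega$, which consists of a uniform index $\theta\in\{1,\dots,M\}$ and an independent random seed. The variables $\Omega$, $W_1^M$, $\mathbf h$ and $\mathbf z$ are independent. The query $Q_j$ is a function of $(\Omega,\mathbf h)$, and the answer $\mathbf x_j$ is a function of $(Q_j,W_1^M,\mathbf h)$. Privacy means

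$$I(\theta;Q_j,\mathbf x_j,W_1^M,\mathbf h)=0,\qquad j=1,2. \tag{2}$$

The user decodes $W_\theta$ from $(\mathbf y,\Omega,\mathbf h)$ with error probability $P_e$. The rate is $L\log p/(nB)$, and the prime $p$ is part of the design. The capacity $C_{PIR}$ is the supremum of the rates attainable with $P_e\to0$ as $nB\to\infty$.

Our converse needs only $\mathbb E[\|\mathbf x_{j,t}\|^2\mid\mathbf h]\le nP$, so the results also hold in the average-power model of [3]. In our scheme, the queries do not depend on the gains, and the servers need only causal knowledge of them.

### B. The Non-Fading Channel

Throughout, let

$$K=2^M,\qquad J=2^{M-1},\qquad \kappa_M=\frac{K^{K/(K-1)}}{K-1}.$$

**Theorem 1:** *For the AWGN MAC with two servers and unit gains, every $M\ge2$ and every $P>0$,*

$$\frac12\log^+\!\left(\kappa_M\Big(P+\frac{K-1}{2K}\Big)\right)\le C_{PIR}\le\min_{2\le m\le M}\frac12\log\left(\kappa_m\Big(P+\frac m2\Big)\right). \tag{3}$$

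*Consequently, $C_{PIR}=\frac12\log(\kappa_MP)+O\big(\frac{\log P}{P}\big)$ as $P\to\infty$, uniformly in $M$.*

The gap in [2, Lemma 1] can thus be replaced, for two servers at high SNR, by an exact value.

**Lemma 1:** *In the setting of Theorem 1,*

$$\lim_{P\to\infty}\big(C^{MISO}_{SR}-C_{PIR}\big)=1-\tfrac12\log\kappa_M .$$

*For every $M\ge2$, this value lies strictly inside the interval (1).*

| $M$ | $\kappa_M$ | Interval (1) | Exact gap (bits) |
|---|---|---|---|
| 2 | 2.117 | [0.311, 0.500] | 0.459 |
| 3 | 1.538 | [0.459, 0.792] | 0.689 |
| 4 | 1.283 | [0.549, 1] | 0.820 |
| 8 | 1.026 | [0.717, 1] | 0.981 |

For large $M$, the recoverable part of the bit is $(1+o(1))M2^{-M-1}$, whereas (1) allowed order $(\log M)/M$. The bounds (3) are also close at moderate SNR. For two messages at 20 dB, they narrow the gap from $[0.309,0.499]$, as reported in [3], to $[0.453,0.459]$.

The $N$-server scheme of [2] forms two fixed groups of $\lfloor N/2\rfloor$ servers, sends a common query to the members of each group, and leaves any remaining server silent. Call any scheme of this form a *two-group scheme*, whatever its queries and codes.

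**Corollary 1:** *For $N\ge2$ servers with unit gains, the best rate of two-group schemes satisfies (3) with $P$ replaced by $\lfloor N/2\rfloor^2P$. It exceeds the rate of [2, Theorem 1] whenever the latter is positive.*

These three statements are proved in Appendix D, using the general bounds of Appendices B and C.

### C. The Fading Channel

Write $g_j=h_j^2$. For $g_1,g_2>0$, define

$$\Gamma_M(g_1,g_2)=\min_{s>0}\left(\frac{(g_1+s)^J(g_2+s)^J}{s}\right)^{1/(K-1)} . \tag{4}$$

Let $s$ be the minimizer, and put $\tau_j=g_j+s$ and $\beta=J^{1/(J-1)}$. We call the fading law *balanced* if

$$\mathbb E\log\Gamma_M(g_1,g_2)\le\mathbb E\log(\beta\tau_j),\qquad j=1,2. \tag{5}$$

**Theorem 2:** *Consider two servers, $M\ge2$ messages and a block-fading AWGN MAC with $\mathbb E|\log g_j|<\infty$ for $j=1,2$. For every $P>0$,*

$$C_{PIR}\le\tfrac12\,\mathbb E\log\Gamma_M\big(g_1P+\tfrac M2,\ g_2P+\tfrac M2\big).$$

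*If the fading law is balanced, then, as $P\to\infty$,*

$$C_{PIR}=\tfrac12\log P+\tfrac12\,\mathbb E\log\Gamma_M(g_1,g_2)+o(1). \tag{6}$$

**Lemma 2:** *A fading law as in Theorem 2 is balanced in each of the following cases.*

*(a) The pair $(g_1,g_2)$ is exchangeable and $\mathbb E\log\frac{g_1+g_2}{\sqrt{g_1g_2}}\le\frac J{J-1}\log J$.*

*(b) The gains $h_1,h_2$ are independent $\mathcal N(0,1)$, as in [1] and [4]. Here $M\ge2$ is arbitrary.*

*(c) The gains are fixed and $1\le\frac{g_1}{g_2}\le r\,\frac{J-1+Jr}{J+(J-1)r}$, where $r>1$ solves $(1+r)r^{J-1}=J^{J/(J-1)}$.*

The proofs are in Appendix E. Case (c) covers power ratios up to $1.80$ for $M=2$ and up to $1.45$ for $M=3$.

For two servers, the scheme of [4, Theorem 1] treats each block separately and attains $\frac12\mathbb E\log^+(\frac12+P\min_jg_j)$. Under Gaussian fading, (6) exceeds this rate at high SNR by more than $0.84$ bit for every $M$. That part of the gain comes from coding across blocks.

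We do not determine the capacity for unbalanced gains, or for unrestricted schemes with three or more servers. The scheme is obtained by random coding, and we make no claim about its complexity.

## Appendix A: Gain Explained

We first record some properties of (4). Multiplying the logarithmic derivative of $(g_1+s)^J(g_2+s)^J/s$ by $s$ gives

$$\frac{Js}{g_1+s}+\frac{Js}{g_2+s}-1 .$$

This increases strictly from $-1$ to $K-1$. Hence the minimizer is unique and continuous in $(g_1,g_2)$, and

$$\frac{Js}{\tau_1}+\frac{Js}{\tau_2}=1,\qquad \Gamma_M^{K-1}=\frac{(\tau_1\tau_2)^J}{s}=J(\tau_1+\tau_2)(\tau_1\tau_2)^{J-1}. \tag{7}$$

The first identity gives $s<g_j/(J-1)$, so $g_j\le\tau_j\le2g_j$. Therefore, for a constant $c_M$,

$$|\log\tau_1|,\ |\log\tau_2|,\ |\log\Gamma_M|\le c_M\big(1+|\log g_1|+|\log g_2|\big). \tag{8}$$

The function $\Gamma_M$ is continuous, increasing in each argument, and homogeneous of degree one. For $g_1=g_2=1$,

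$$s=\frac1{K-1},\qquad \tau_1=\tau_2=\frac K{K-1},\qquad \Gamma_M=\kappa_M. \tag{9}$$

The scheme of [2] reduces each answer modulo a coarse lattice separately. Up to the sign convention, however, the user needs only the *difference* of two answers modulo that lattice. All possible answers may therefore be moved by a common vector, and this vector may depend on the database.

**Example 1:** Let $M=2$ and let the coarse lattice be $7\mathbb Z$. Suppose that the four possible answers, after dithering and reduction, are $0,3,-3,2$. Their mean energy is $11/2$. Take instead the representatives $0,3,4,2$ and subtract their mean $9/4$. Every difference is unchanged modulo 7, and the mean energy drops to $35/16$.

Appendix C shows that in high dimension this operation is worth a factor $\kappa_M$ in power. It is an analogue of the saving in noiseless PIR, where the answer to one of the $2^M$ queries can be left empty [7]. After scaling by $P$, the number $s$ in (4) is the variance of the center in the scheme. At high SNR, it is also the variance of the noise added in the converse.

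## Appendix B: Proof of the Upper Bound

**Proposition 1:** *If $\mathbb E|\log g_j|<\infty$ for $j=1,2$, then for every $2\le m\le M$,*

$$C_{PIR}\le\tfrac12\,\mathbb E\log\Gamma_m\big(g_1P+\tfrac m2,\ g_2P+\tfrac m2\big).$$

*Proof:* Consider a scheme of rate $R$. Until the last step, we condition on a realization of $\mathbf h$. Differential entropy is denoted by $\mathsf h(\cdot)$.

Let $\mathbf a_j\in\mathbb R^{nB}$ have blocks $h_{j,t}\mathbf x_{j,t}$, so that $\mathbf y=\mathbf a_1+\mathbf a_2+\mathbf z$. Fix $s_1,\dots,s_B>0$. For an integer $i\ge0$, let $\mathbf n_i$ be independent of everything else, with independent $\mathcal N(0,s_t+i)$ entries in block $t$. For $0\le k\le M$, define

$$f_j(k,i)=\mathsf h(\mathbf a_j+\mathbf n_i\mid W_1^k,Q_j)-\mathsf h(\mathbf z).$$

By (2), this finite number is unchanged if we condition on any value of $\theta$. The answer is determined by $(W_1^M,Q_j)$, and Gaussian vectors maximize entropy. Hence

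$$f_j(M,0)=\frac n2\sum_t\log s_t,\qquad f_j(k,i)\le\frac n2\sum_t\log(g_{j,t}P+s_t+i). \tag{10}$$

Let $\rho_k=I(W_k;\mathbf y\mid\Omega,\theta=k)$, and let $j'$ denote the server other than $j$. We claim that, for $1\le k\le M$,

$$f_j(k,i)+\rho_k\le f_j(k-1,i)+f_{j'}(k-1,i+1). \tag{11}$$

To prove this, condition on $\theta=k$ and put

$$\mathbf v=\mathbf a_j+\mathbf n_i,\qquad \mathbf v'=\mathbf y-\mathbf v=\mathbf a_{j'}+(\mathbf z-\mathbf n_i).$$

The vector $\mathbf z-\mathbf n_i$ has the law of $\mathbf n_{i+1}$ and is independent of $(W_1^M,\Omega)$. Thus,

$$
\begin{aligned}
&f_j(k-1,i)+f_{j'}(k-1,i+1)+2\mathsf h(\mathbf z)\\
&\quad\overset{(a)}{\ge}\mathsf h(\mathbf v,\mathbf v'\mid W_1^{k-1},\Omega)\\
&\quad=I(W_k;\mathbf v,\mathbf v'\mid W_1^{k-1},\Omega)+\mathsf h(\mathbf v\mid W_1^k,\Omega)+\mathsf h(\mathbf v'\mid\mathbf v,W_1^k,\Omega)\\
&\quad\overset{(b)}{\ge}\rho_k+\mathsf h(\mathbf v\mid W_1^k,\Omega)+\mathsf h(\mathbf v'\mid\mathbf v,W_1^M,\Omega)\\
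&\quad\overset{(c)}{=}\rho_k+f_j(k,i)+2\mathsf h(\mathbf z).
\end{aligned}
$$

Here, (a) follows from subadditivity and because the queries are functions of $\Omega$. Step (b) uses $\mathbf y=\mathbf v+\mathbf v'$, the independence of the messages, and the fact that conditioning reduces entropy.

For (c), note that $\mathbf v$ is a function of $(Q_j,W_1^M,\mathbf n_i)$ and that $\Omega$ is independent of $(W_1^M,\mathbf n_i)$. So $\Omega$ may be replaced by $Q_j$ in the first entropy. In the second, the conditioning determines $\mathbf a_1$, $\mathbf a_2$ and $\mathbf n_i$, which leaves $\mathsf h(\mathbf z)$. This proves (11).

Start from $f_1(M,0)$ and apply (11) to every term, for $k=M,M-1,\dots,M-m+1$. The number of terms doubles at each step. By Pascal's rule,

$$f_1(M,0)+\sum_{k=M-m+1}^M2^{M-k}\rho_k\le\sum_{i\text{ even}}\binom mi f_1(M-m,i)+\sum_{i\text{ odd}}\binom mi f_2(M-m,i).$$

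Since $m\ge2$, the weights in each sum on the right total $2^{m-1}$, and the weighted mean of $i$ is $m/2$. By (10) and Jensen's inequality,

$$\sum_{k=M-m+1}^M2^{M-k}\rho_k\le\frac n2\sum_t\log\frac{\prod_{j=1}^2\big(g_{j,t}P+\frac m2+s_t\big)^{2^{m-1}}}{s_t}.$$

Now minimize over each $s_t$ and average over $\mathbf h$. The error probability given $\theta=k$ is at most $MP_e$, so Fano's inequality gives $\mathbb E\rho_k\ge(1-MP_e)nBR-1$. Dividing by $(2^m-1)nB$ yields

$$(1-MP_e)R-\frac1{nB}\le\tfrac12\,\mathbb E\log\Gamma_m\big(g_1P+\tfrac m2,\ g_2P+\tfrac m2\big).$$

Letting $P_e\to0$ and $nB\to\infty$ completes the proof. ∎

## Appendix C: Proof of the Lower Bound

**Proposition 2:** *If $\mathbb E|\log g_j|<\infty$ for $j=1,2$, then*

$$C_{PIR}\ge\frac12\min\big\{\mathbb E\log\Gamma_M,\ \mathbb E\log\beta\tau_1,\ \mathbb E\log\beta\tau_2\big\}+\frac12\,\mathbb E\log\Big(P+\frac1{\tau_1+\tau_2}\Big). \tag{12}$$

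We use cosets of a random linear code in place of the nested lattices of [2]. Sorting collisions by rank, as in Lemma 3, is a familiar step in covering lemmas for linear codes [8], [9]. Drawing codewords conditionally on their hash values follows [10]. Shaping the two transmitters differently on a common fine lattice goes back to [11].

In Parts A–C, we fix $B$ blocks with known nonzero gains. We prove that the rate (12) is achievable as $n\to\infty$, with $\mathbb E$ read as the average over these blocks. We may assume that this rate is positive. Part D treats random gains. The quantities of (7) in block $t$ are denoted by $s_t$, $\tau_{j,t}$ and $\Gamma_t$.

### A. The Shaping Distribution

For $b\in\{0,1\}^M$, let the *class* $j(b)$ be 1 if $b$ has even weight, and 2 otherwise. Each class has $J$ members.

Fix $0<P'<P$ and a small $\delta>0$. In Parts A and B, $o(1)$ refers to $\delta\to0$. Let $U_{b,t}$ be independent centered binomial variables,

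$$U_{b,t}\sim\mathrm{Bin}\big(2q_{j(b),t},\tfrac12\big)-q_{j(b),t},\qquad q_{j,t}=\lceil 2P'\tau_{j,t}/\delta^2\rceil .$$

Put $\eta(x)=\frac12\log(2\pi eP'x/\delta^2)$. By the standard asymptotics of the binomial entropy,

$$\delta^2\,\mathbb EU_{b,t}^2=P'\tau_{j(b),t}+o(1),\qquad H(U_{b,t})=\eta(\tau_{j(b),t})+o(1). \tag{13}$$

Define the *center*

$$C_t=\sum_b\frac{s_t}{\tau_{j(b),t}}\,U_{b,t}. \tag{14}$$

By (7), its weights sum to one. Expanding the squares and using $\tau_{j,t}-2s_t+s_t=g_{j,t}$, we get

$$\delta^2\,\mathbb EC_t^2=P's_t+o(1),\qquad \delta^2\,\mathbb E(U_{b,t}-C_t)^2=P'g_{j(b),t}+o(1). \tag{15}$$

We take $\delta$ small enough that the second quantity is strictly below $Pg_{j(b),t}$ for all $b,t$.

We will use the following bound. If $U$ is integer-valued and $\hat U$ is a function of $\Xi$, then

$$H(U\mid\Xi)\le\tfrac12\log\Big(2\pi e\big(\mathbb E(U-\hat U)^2+\tfrac1{12}\big)\Big). \tag{16}$$

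It follows by adding to $U$ an independent uniform variable on $[-\frac12,\frac12]$ and applying the Gaussian entropy bound.

### B. Shaping All the Answers Together

Fix a prime $p>4K\max_{j,t}q_{j,t}$. Reduction modulo $p$ is then injective on the values of each difference $U_{b,t}-U_{b',t}$. It is also injective on the values of the sum of $U_{b,t}$ over a class.

Let $\mathcal Z\subset\mathbb F_p^K$ be the space of vectors whose entries sum to zero. For a subspace $V\subseteq\mathcal Z$, let $H_t(V)$ be the joint entropy of the variables $\sum_bv_bU_{b,t}\bmod p$, over all $v\in V$. Define

$$H(V)=\sum_tH_t(V),\qquad \lambda=\min_{0\ne V\subseteq\mathcal Z}\frac{H(V)}{\dim V}.$$

Take $n$ independent copies of the array $(U_{b,t})$, and collect the entries with index $b$ in a vector $\mathbf U_b\in\mathbb Z^{nB}$.

**Lemma 3:** *Fix $\epsilon>0$. Let $\mathbf F$ be an independent uniform $\ell\times nB$ matrix over $\mathbb F_p$, where $\ell\log p\le n(\lambda-\epsilon)$. As $n\to\infty$, the law of $\big(\mathbf F,(\mathbf F(\mathbf U_b-\mathbf U_0))_{b\ne0}\big)$ approaches the uniform law in total variation.*

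*Proof:* Let $d=K-1$, and let $\boldsymbol\Delta$ be the $nB\times d$ matrix with columns $\mathbf U_b-\mathbf U_0\bmod p$. Identify $\mathbb F_p^d$ with $\mathcal Z$ through the basis $e_b-e_0$. For a matrix $A$ of this size, write $A|_V$ for its restriction to $V$ as a linear map.

Call $A$ *typical* if, for every nonzero subspace $V$,

$$\Pr\big(\boldsymbol\Delta|_V=A|_V\big)\le2^{-n(H(V)-\epsilon/2)}.$$

The number $c$ of subspaces does not depend on $n$. By the law of large numbers, the probability $\alpha$ that $\boldsymbol\Delta$ is typical tends to one.

Let $\nu_{\mathbf F}(\sigma)=\Pr(\boldsymbol\Delta\text{ is typical},\ \mathbf F\boldsymbol\Delta=\sigma\mid\mathbf F)$. Its total mass is $\alpha$, and

$$\mathbb E\sum_\sigma\nu_{\mathbf F}(\sigma)^2=\sum_{A,A'\text{ typical}}\Pr(A)\Pr(A')\,p^{-\ell\operatorname{rank}(A-A')}.$$

Group the pairs by $V=\ker(A-A')$. Those with $V=0$ contribute at most $\alpha^2p^{-\ell d}$. For a given $V\ne0$, we have $A'|_V=A|_V$, so the contribution is at most

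$$p^{-\ell(d-\dim V)}\,2^{-n(H(V)-\epsilon/2)}\le p^{-\ell d}\,2^{-n\epsilon/2}.$$

Hence $\mathbb E\sum_\sigma(\nu_{\mathbf F}(\sigma)-\alpha p^{-\ell d})^2\le c\,p^{-\ell d}2^{-n\epsilon/2}$. The Cauchy–Schwarz inequality gives

$$\mathbb E\sum_\sigma\big|\nu_{\mathbf F}(\sigma)-\alpha p^{-\ell d}\big|\le\sqrt{c\,2^{-n\epsilon/2}}\to0 .$$

Since $\alpha\to1$, the lemma follows. ∎

The minimum defining $\lambda$ ranges over many subspaces. The usual maximal-subspace argument from the theory of semistability reduces it to seven.

**Lemma 4:** *We have*

$$\lambda\ge\min\Big\{\sum_t\eta(\Gamma_t),\ \sum_t\eta(\beta\tau_{1,t}),\ \sum_t\eta(\beta\tau_{2,t})\Big\}-o(1).$$

*Proof:* The function $\psi(V)=H(V)-\lambda\dim V$ is nonnegative. By the submodularity of entropy,

$$\psi(V+V')+\psi(V\cap V')\le\psi(V)+\psi(V').$$

Its zeros are therefore closed under sums, so there is a largest zero $V^*$, and $V^*\ne0$. Permuting the coordinates within a class preserves $\psi$, and hence preserves $V^*$.

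For $j=1,2$, let $V_j$ consist of the vectors of $\mathcal Z$ supported on class $j$. Let $V_0$ be spanned by the vector that equals $1$ on class 1 and $-1$ on class 2. Since $p\nmid J$, we have $\mathcal Z=V_0\oplus V_1\oplus V_2$.

Suppose that some $v\in V^*$ is not constant on class $j$. Subtracting its image under a suitable transposition gives a nonzero multiple of $e_b-e_{b'}$, with $b,b'$ in class $j$. By invariance, $V^*\supseteq V_j$. Thus, with $I=\{j\in\{1,2\}:V_j\subseteq V^*\}$,

$$\sum_{j\in I}V_j\subseteq V^*\subseteq V_0+\sum_{j\in I}V_j .$$

So $V^*$ is a sum of some of $V_0,V_1,V_2$. We bound the entropy of each such sum.

*The space $\mathcal Z$.* Its linear forms are equivalent to the differences $U_{b,t}-U_{0,t}$. These determine $U_{0,t}-C_t$, which estimates $U_{0,t}$ with error $C_t$. By (13), (15), (16) and (7),

$$
\begin{aligned}
H_t(\mathcal Z)&=\sum_bH(U_{b,t})-H(U_{0,t}\mid\text{differences})\\
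&\ge J\eta(\tau_{1,t})+J\eta(\tau_{2,t})-\eta(s_t)-o(1)\\
&=(K-1)\,\eta(\Gamma_t)-o(1).
\end{aligned}
$$

*The spaces $V_1$, $V_2$ and $V_1+V_2$.* The same argument within class $j$, with the class average as the center, gives

$$H_t(V_j)\ge J\eta(\tau_{j,t})-\eta(\tau_{j,t}/J)-o(1)=(J-1)\,\eta(\beta\tau_{j,t})-o(1).$$

By independence, $H_t(V_1+V_2)=H_t(V_1)+H_t(V_2)$.

*The spaces $V_0$, $V_0+V_1$ and $V_0+V_2$.* Given all the variables of class $j$, the form spanning $V_0$ is equivalent to the sum over the other class $j'$. That sum is a centered binomial variable with entropy $\eta(J\tau_{j',t})+o(1)$. Since $J\ge\beta$,

$$H_t(V_0)\ge\eta(\beta\tau_{j',t})-o(1),\qquad H_t(V_0+V_j)\ge H_t(V_j)+\eta(\beta\tau_{j',t})-o(1).$$

In each of the seven cases, summing over $t$ and dividing by the dimension gives at least the claimed bound. ∎

### C. The Scheme

Let $S_t=U_{b,t}-U_{b',t}$, where $b$ is in class 1 and $b'$ is in class 2. Its law does not depend on the pair. With $Z\sim\mathcal N(0,1)$ independent, put $\lambda'=\sum_tH(S_t\mid\delta S_t+Z)$. Applying (16) to the best linear estimate gives, as $\delta\to0$,

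$$\lambda'\le\sum_t\eta\left(\frac{\tau_{1,t}+\tau_{2,t}}{1+P'(\tau_{1,t}+\tau_{2,t})}\right)+o(1). \tag{17}$$

Fix $\delta$, $p$ and a small $\epsilon>0$, and set

$$\ell=\left\lfloor\frac{n(\lambda-\epsilon)}{\log p}\right\rfloor,\qquad \ell'=\left\lceil\frac{n(\lambda'+\epsilon)}{\log p}\right\rceil,\qquad L=\ell-\ell' .$$

*Codebook.* Draw $\mathbf F$ as in Lemma 3. Let $\mathbf F_1$ be its first $L$ rows and $\mathbf F_2$ its last $\ell'$ rows. Draw independent uniform dithers $\mathbf d_b\in\mathbb F_p^\ell$ for $b\ne0$, and put $\mathbf d_0=0$.

For every possible database $w=(w_1,\dots,w_M)$, draw integer vectors $(\mathbf u_b(w))_b$ from the law of $(\mathbf U_b)_b$ conditioned on

$$\mathbf F(\mathbf U_b-\mathbf U_0)=\begin{pmatrix}\sum_mb_mw_m\\ \mathbf 0\end{pmatrix}+\mathbf d_b\pmod p\qquad\text{for all }b\ne0. \tag{18}$$

If this event has probability zero, set the vectors to zero. Let $\mathbf c(w)$ be their center, computed entrywise with the weights in (14). The codebook is public. It lists every possible database and is drawn independently of the actual messages.

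*Queries.* The user sends a uniform vector $b$ of class 1 to server 1. It flips bit $\theta$ of $b$ and sends the result $b'$ to server 2. For every $\theta$, each query is uniform on its class. Hence (2) holds for every realization of the codebook.

*Answers.* When the database is $w$, the servers send in block $t$

$$\mathbf x_{1,t}=\frac{\delta}{h_{1,t}}\big(\mathbf u_b(w)-\mathbf c(w)\big)_t,\qquad \mathbf x_{2,t}=-\frac{\delta}{h_{2,t}}\big(\mathbf u_{b'}(w)-\mathbf c(w)\big)_t .$$

A server whose block would have energy above $nP$ sends zero instead. The power constraint thus always holds.

*Decoding.* If no block is replaced by zero, the center cancels and

$$\mathbf y=\delta\mathbf S+\mathbf z,\qquad \mathbf S=\mathbf u_b(w)-\mathbf u_{b'}(w).$$

By (18), $\mathbf F_2\mathbf S$ equals the last $\ell'$ entries of $\mathbf d_b-\mathbf d_{b'}$, which the user knows. The user lists the vectors whose posterior probability given $\mathbf y$, computed under the law of $\mathbf U_b-\mathbf U_{b'}$, is at least $2^{-n(\lambda'+\epsilon/2)}$. It looks for a unique member of the list with the correct image under $\mathbf F_2$.

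It then applies $\mathbf F_1$ and removes the dithers. By (18), this gives $(b_\theta-b'_\theta)w_\theta=\pm w_\theta$, with a known sign.

*Error probability.* Fix $w$, $\theta$ and $b$. Because of the dithers, the right-hand sides of (18) are jointly uniform and independent of $\mathbf F$. By Lemma 3, the conditioning event is therefore possible with probability tending to one. Moreover, the law of $(\mathbf F,\mathbf u(w))$ approaches in total variation that of the independent pair $(\mathbf F,\mathbf U)$.

A power violation, or a failure to find $\mathbf S$, is an event determined by $(\mathbf F,\mathbf u(w),\mathbf z)$. We may thus evaluate both under the independent law.

By (15) and the law of large numbers, the probability of a power violation in any of the $B$ blocks tends to zero. The list contains $\mathbf S$ with probability tending to one. It has at most $2^{n(\lambda'+\epsilon/2)}$ members, and they are distinct modulo $p$. Each wrong member has the correct image under $\mathbf F_2$ with probability $p^{-\ell'}\le2^{-n(\lambda'+\epsilon)}$.

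Hence $P_e$, averaged over the codebook, tends to zero. Some sequence of fixed codebooks therefore has $P_e\to0$.

*Rate.* The rate tends to $(\lambda-\lambda'-2\epsilon)/B$. For any $x,\tau>0$,

$$\eta(x)-\eta\Big(\frac{\tau}{1+P'\tau}\Big)=\frac12\log x+\frac12\log\Big(P'+\frac1\tau\Big).$$

Combine this identity with Lemma 4 and (17), and let $\epsilon\to0$, $\delta\to0$ and $P'\to P$. This gives (12) for the fixed blocks.

### D. Random Gains

We multiplex over quantized fading states, as in [12]. Fix $0<\gamma<1$ and round each $g_j$ down to an integer power $\hat g_j$ of $1+\gamma$. Choose a finite set $\mathcal S$ of rounded pairs $a$, with probabilities $\pi_a>0$.

For a transmission over $B$ blocks, prepare one code from Part C that has $\lfloor(1-\gamma)\pi_aB\rfloor$ blocks with power gains $a$, for each $a\in\mathcal S$. When the current gains round to $a$, the servers send the next prepared block of type $a$. They scale it so that it arrives with the designed amplitude and sign, which can only reduce its power. If no such block remains, they stay silent. The queries are unchanged, so (2) still holds.

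The probability that all the prepared blocks are sent tends to one as $B\to\infty$. For each $B$, take $n$ large enough that the prepared code has error probability at most $1/B$ and rate within $1/B$ of the value in Part C.

This achieves $1-\gamma$ times the right-hand side of (12), with every integrand evaluated at $(\hat g_1,\hat g_2)$ and multiplied by the indicator of $\mathcal S$. Finally, let $\mathcal S$ exhaust the rounded pairs and let $\gamma\to0$. Continuity, (8) and dominated convergence prove Proposition 2. ∎

## Appendix D: Proofs for Theorem 1, Lemma 1 and Corollary 1

*Proof of Theorem 1:* By homogeneity and (9), $\Gamma_m(P+\frac m2,P+\frac m2)=\kappa_m(P+\frac m2)$. So Proposition 1 gives the upper bound.

For the lower bound, let $\tau=K/(K-1)$. The function $x^{1/(x-1)}$ decreases for $x>1$, so

$$\kappa_M=K^{1/(K-1)}\tau\le J^{1/(J-1)}\tau=\beta\tau .$$

The minimum in (12) is thus $\log\kappa_M$. Since $1/(2\tau)=(K-1)/(2K)$, this proves (3).

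For the uniform estimate, note that

$$0\le\ln\kappa_m=\ln\frac{2^m}{2^m-1}+\frac{m\ln2}{2^m-1}\le\frac{1+m\ln2}{2^m-1}. \tag{19}$$

Let $P\ge2$ and $m=\min\{M,\lceil\log(1+P)\rceil\}$. By (3),

$$0\le C_{PIR}-\tfrac12\log(\kappa_MP)\le\tfrac12\log\frac{\kappa_m}{\kappa_M}+\tfrac12\log\Big(1+\frac m{2P}\Big).$$

The last term is $O(\frac{\log P}P)$. The term before it vanishes if $m=M$. Otherwise $2^m-1\ge P$, and it is $O(\frac{\log P}P)$ by (19). ∎

*Proof of Lemma 1:* The limit follows from Theorem 1. Let $\chi(x)=\frac x{x-1}\,x^{1/(x-1)}$, which is strictly decreasing for $x>1$. The limit equals $1-\frac12\log\chi(2^M)$, while the left end of (1) equals $1-\frac12\log\chi(M+1)$. Since $2^M>M+1$, the limit exceeds the left end.

It is below the right end because $\kappa_M>\max\{1,4/M\}$. Indeed, $\kappa_M>1$ for all $M$, $\kappa_2>2$, and $\kappa_3>4/3$. ∎

*Proof of Corollary 1:* The sum of the answers in a group is a function of the database and of the group's common query, which is private. Its norm is at most $\lfloor N/2\rfloor\sqrt{nP}$. So every two-group scheme is a two-server scheme with power $\lfloor N/2\rfloor^2P$.

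Conversely, the members of a group can emulate one such server by each sending its answer divided by $\lfloor N/2\rfloor$. Theorem 1 therefore applies.

The comparison with [2, Theorem 1] follows from $\kappa_M>1$ and $\kappa_M\frac{K-1}{2K}=\frac12K^{1/(K-1)}>\frac12$. ∎

## Appendix E: Proofs for Theorem 2 and Lemma 2

*Proof of Theorem 2:* The upper bound is Proposition 1 with $m=M$. Under (5), Proposition 2 and homogeneity give

$$\tfrac12\,\mathbb E\log\Gamma_M(g_1,g_2)\le C_{PIR}-\tfrac12\log P\le\tfrac12\,\mathbb E\log\Gamma_M\big(g_1+\tfrac M{2P},\ g_2+\tfrac M{2P}\big).$$

By (8) and dominated convergence, the right side tends to the left side. ∎

*Proof of Lemma 2:* (a) By (7),

$$(K-1)\log\frac{\Gamma_M}{\sqrt{\tau_1\tau_2}}=\log J+\log\frac{\tau_1+\tau_2}{\sqrt{\tau_1\tau_2}}. \tag{20}$$

Exchangeability gives $\mathbb E\log\tau_j=\mathbb E\log\sqrt{\tau_1\tau_2}$ for both $j$. Since $(K-1)\log\beta-\log J=\frac J{J-1}\log J$, condition (5) becomes

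$$\mathbb E\log\frac{\tau_1+\tau_2}{\sqrt{\tau_1\tau_2}}\le\frac J{J-1}\log J .$$

The ratio $\tau_1/\tau_2$ lies between $1$ and $g_1/g_2$. Hence $\frac{\tau_1+\tau_2}{\sqrt{\tau_1\tau_2}}\le\frac{g_1+g_2}{\sqrt{g_1g_2}}$, and (a) follows.

(b) The angle $\varphi$ of $(h_1,h_2)$ is uniform, and $\frac{g_1+g_2}{\sqrt{g_1g_2}}=2/|\sin2\varphi|$. Since $\mathbb E\log|\sin2\varphi|=-1$, the expectation in (a) equals 2. The threshold $\frac J{J-1}\log J$ equals 2 for $J=2$ and exceeds 2 for $J\ge4$.

(c) Put $x=\tau_1/\tau_2\ge1$. By (7),

$$\Gamma_M^{K-1}=J(1+x)x^{J-1}\tau_2^{K-1},\qquad \frac{g_1}{g_2}=\frac{\tau_1-s}{\tau_2-s}=x\,\frac{J-1+Jx}{J+(J-1)x}.$$

The last expression increases with $x$, so the assumption gives $x\le r$. Then $(1+x)x^{J-1}\le J^{J/(J-1)}$, which is the inequality $\Gamma_M\le\beta\tau_2$. As $\tau_2\le\tau_1$, condition (5) holds. ∎

Finally, we verify the comparison with [4] made in Section I. By (20), $\Gamma_M\ge\sqrt{\tau_1\tau_2}\ge\sqrt{g_1g_2}$. For Gaussian gains, it follows that

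$$\frac12\,\mathbb E\log\frac{\Gamma_M}{\min_jg_j}\ge\frac12\,\mathbb E\log\frac{\max_j|h_j|}{\min_j|h_j|}=\frac2\pi\int_0^{\pi/4}\log\cot\varphi\,d\varphi=\frac{2G}{\pi\ln2}>0.84,$$

where $G$ is Catalan's constant.
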